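# How Much History Does Sensor Failure Require? Context Length for Near-Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with unreliable sensors are commonly given a short window of recent observations. We determine how long this window must be in finite Markov decision processes whose state coordinates are hidden by persistent, group-correlated outages. We assume no mixing, smoothness or observability constant. Suppose there are $N$ states and each transition has entropy at most $h$. For fixed failure rates and a fixed number of sensor groups, a context of length
$$O(\log\log N)+e^{O(1+h)}\log\tfrac{2}{\varepsilon(1-\gamma)}$$
comes within $\varepsilon$ of the best policy with unlimited memory. Earlier guarantees based on observability are polynomial in $N$ for this model. We prove that the double logarithm in $N$, the exponential in $h$ and the logarithm in $1/\varepsilon$ are all necessary. If each sensor works independently with probability $p$, the exponent for large $h$ is $h(1-p)/p^2$, up to a factor $O(\log(2/p))$. Even at fixed sensor availability, the required context can be exponential in the mean duration of an outage.

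## 1 Introduction

A controller that loses some of its sensors can often recover the missing readings from its history. Vogt-Lowell et al. (2026) tested this under a two-layer Markov model of sensor failure. Transformer policies with a finite window were more robust than the feed-forward and recurrent alternatives. Their theorem, however, concerns a fixed Lipschitz policy that sees only the current observation. It leaves open whether a short window can compete with the entire history, and what determines its length.

The obvious argument waits until all $d$ sensors work at once, which takes time exponential in $d$. We show that the decisive quantity is instead the fresh randomness that the dynamics produce at each step. We make three contributions.

- *Near-Optimality of Short Contexts.* At bounded transition entropy, a window doubly logarithmic in the number of states tracks the Bayesian belief under every policy and supports near-optimal control. The error decays exponentially in the window length.
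- *Matching Lower Bounds.* The dependence on the number of states, the entropy and the accuracy is necessary. The dependence of the exponent on sensor reliability is optimal up to a logarithm.
- *The Cost of Persistence.* Longer outages can increase the required context exponentially while every sensor's availability stays the same.

## 2 Related Work

**Missing Observations in RL** Chen et al. (2023) study learning when whole states are delayed or lost. Wendland et al. (2026) treat missing coordinates and learn the missingness mechanism. Asadi et al. (2026) note that independent sensor failures give a revealing POMDP, because all sensors occasionally report together. Song et al. (2025) show that stochasticity of the latent dynamics governs how well the state can be decoded. In their model, each step reveals the whole state with high probability.

**Finite-Window Control** Window policies are near-optimal when the Bayes filter forgets its prior (Kara and Yüksel, 2022). Mixing of the transitions is one sufficient condition (McDonald and Yüksel, 2020). The closest result without mixing is due to Golowich et al. (2022). If the observation channel preserves $\ell_1$ distances up to a factor $\alpha$, their window has length $O(\alpha^{-4}\log(NT/\varepsilon))$ at horizon $T$. Dobson et al. (2026) obtain efficient planning under a weaker decodability condition, using a recursive summary of the history.

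Both constants deteriorate under sensor failure. On $\{0,1\}^d$ with independent failures, the uniform laws on even and odd strings give $\alpha\le p^d$. The decodability constant is at most $((1+p)/2)^d$. The resulting lengths are polynomial in $N$. Short-context bounds without such constants are known for predicting observations (Sharan et al., 2018; Park and Tu, 2026), but they do not control beliefs or returns.

**Techniques** Lemma A.1 is Shearer's inequality (Chung et al., 1986). Lemma A.3 extends the analytic method of lossy population recovery to two layers of erasures (Moitra and Saks, 2013; De et al., 2017; Polyanskiy et al., 2017). The relative entropy argument in Lemma A.4 follows Even-Dar et al. (2007). Exterior products, which underlie Lemma A.5, were applied to filter stability by Atar and Zeitouni (1997). The lower bounds use refreshing of secret shares (Herzberg et al., 1995) and the duality between polynomial approximation and indistinguishability (Bogdanov et al., 2016).

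## 3 Sensor Failure Model

We use the model of Vogt-Lowell et al. (2026). There are $d$ sensors, divided into $G$ groups. The status $z_i(t)\in\{0,1\}$ of sensor $i$ is a Markov chain with failure and recovery probabilities $p_{\rm fail}$ and $p_{\rm rec}$. The status $y_j(t)$ of group $j$ is a chain with parameters $p^{\rm grp}_{\rm fail}$ and $p^{\rm grp}_{\rm rec}$. All chains are independent and stationary.

The mask $M_t$ is the set of sensors whose own status and group status both equal $1$. The observation $O_t$ consists of $M_t$ and the readings of those sensors. The statuses themselves are hidden. The *availability* is $\pi_x=\mathbb P(i\in M_t)$. Define
$$p_s=\min\{1-p_{\rm fail},p_{\rm rec}\},\qquad p_g=\min\{1-p^{\rm grp}_{\rm fail},p^{\rm grp}_{\rm rec}\},\qquad p=p_sp_g,\qquad q=1-p .$$
The experiments of Vogt-Lowell et al. have $G=3$ and $p=0.405$.

The *reference mask* $M^\circ$ is built from independent sensor and group statuses that equal $1$ with probabilities $p_s$ and $p_g$. Given any past, $M_t$ stochastically dominates $M^\circ$. Failures are *memoryless* if $G=1$, $p_g=1$ and $p_{\rm rec}=1-p_{\rm fail}=p$.

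## 4 Finite-Context Agents

**History and context.** A general policy draws $a_t$ given the history $(O_0,a_0,\dots,O_t)$. This class contains every recurrent, state space and attention-based agent. A *context-$L$ policy* uses only
$$U_t=(a_{t-L},O_{t-L+1},\dots,a_{t-1},O_t).$$
For $t<L$, $U_t$ is the whole history. The policy may randomize and may depend on $t$.

**Belief.** The belief $b_t$ is the conditional law of the state $S_t$ given the whole history.

## 5 Theory

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite MDP with $N=|\mathcal S|\ge2$, rewards in $[0,1]$ and an arbitrary initial law. Entropy $H$ and $\log$ are in base 2, and $\|\cdot\|$ is the $\ell_1$ norm.

**Assumption 5.1 (The sensors jointly determine the state).** Distinct states have distinct vectors of readings. We therefore regard $\mathcal S$ as a subset of $\Sigma^d$ for a finite alphabet $\Sigma$.

**Assumption 5.2 (Transition entropy).** $H(P(\cdot\mid s,a))\le h$ for all $s,a$.

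**Assumption 5.3 (Exogenous failures).** The status chains are independent of the initial state, the transition noise and the policy's randomness. Also, $0<p<1$.

**Loss variables.** Let $J(\pi)=(1-\gamma)\mathbb E^\pi\sum_t\gamma^tr(S_t,a_t)$. Define
$$\Delta(L)=\sup_{\pi}J(\pi)-\sup_{\pi\text{ context-}L}J(\pi),\qquad H_*=\frac{qh}{p}.$$

**Theorem 5.4 (Short contexts suffice).** *Assume 5.1–5.3 and let $\varepsilon\in(0,1)$. There is an absolute constant $C$ such that the following hold with $\Gamma=\exp(C(1+H_*)/p)$.*

*(a) If $L\ge\frac2p\ln\log N+\Gamma\log\frac2\varepsilon$, there is a map $\beta$ from windows to distributions on $\mathcal S$ such that*
$$\mathbb E^\pi\|b_t-\beta(U_t)\|\le\varepsilon$$
*for every initial law, every policy $\pi$ and every $t\ge L$.*

*(b) We have $\Delta(L)\le\varepsilon$ whenever*
$$L\ \ge\ \frac2p\ln(G\log N)+\Gamma\log\frac{2}{\varepsilon(1-\gamma)} .$$

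**Theorem 5.5 (Lower bounds at given failure rates).** *Fix failure rates with $0<p_{\rm fail},p_{\rm rec}<1$ and $p>0$. Put*
$$\eta=\frac{p_{\rm fail}}{p_{\rm fail}+p_{\rm rec}},\qquad \bar p=\max\{1-p_{\rm fail},p_{\rm rec}\}.$$
*Let $L,h\ge1$ be integers and $\gamma\ge1-\frac1{2L+2}$. Each of the following holds for some MDP with $G=1$ satisfying 5.1–5.3.*

*(a) The transitions are deterministic, $\log\log N=O(L)$, and $\Delta(L)\ge\pi_x/8$. The implied constant depends only on the failure rates.*

*(b) $N=(L+1)2^{h+1}+2$ and $\Delta(L)\ge\frac{\pi_x}4(1-\bar p^{\,h+1})^L$.*

*(c) $N\le(L+1)2^{h/p_{\rm rec}}+2$ and $\Delta(L)\ge\pi_x/8$, provided that $p_{\rm rec}\le\frac14$ and*
$$L\le\frac13\exp\Big(\frac{\eta^3h}{10^4\,p_{\rm rec}}\Big).$$

**Theorem 5.6 (The exponent is optimal up to a logarithm).** *There are absolute constants $c,C,p_0>0$ with the following property. Let failures be memoryless with $p\le p_0$, and let $h\ge p^{-2}$. There are an MDP satisfying 5.1–5.3 and an $\varepsilon>0$ such that $\log N$ and $\log\frac1{\varepsilon(1-\gamma)}$ are at most $Ch/p^3$, and*
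$$\Delta(L)>\varepsilon\qquad\text{for all}\quad L\le\exp\Big(\frac{c\,h}{p^2\log(1/p)}\Big).$$

**Interpretation of the bounds.** In expectation, each observation removes a fraction $p$ of the belief's entropy, and each transition adds at most $h$ bits. The entropy therefore falls from $\log N$ to at most $H_*+1$ in about $p^{-1}\ln\log N$ steps. This is the first term of Theorem 5.4, and Theorem 5.5(a) shows that its order in $N$ is correct.

The remaining entropy can still conceal an old fact, because the dynamics can keep encoding it with fresh noise. The factor $\Gamma$ bounds how long this can last. By Theorem 5.5(b), a window that guarantees loss $\varepsilon$ on those instances must satisfy
$$L\ge(\bar p^{-(h+1)}-1)\ln\frac{\pi_x}{4\varepsilon}.$$
The upper bound has no threshold relating noise to reliability. It applies even when wrong trajectories branch much faster than the sensors eliminate them.

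**Dependence on the failure process.** For memoryless failures and large $h$, the optimal value of $\ln\Gamma$ is $qh/p^2$ up to a factor $O(\log(2/p))$. Theorem 5.5(b) covers $p\ge p_0$, and Theorem 5.6 covers $p\le p_0$.

Multiplying $p_{\rm fail}$ and $p_{\rm rec}$ by a common factor leaves $\pi_x$ and $\eta$ unchanged. The mean-loss bound of Vogt-Lowell et al. involves the failure rates explicitly only through $\pi_x$. In contrast, Theorem 5.5(c) makes the required context exponential in the mean outage length $1/p_{\rm rec}$, even at 99% availability.

## 6 Discussion

At bounded transition entropy, truncating the history costs little even in very large systems. For a state described by $n$ bits, the context grows only as $\log n$. The estimator $\beta$ also tolerates drift. The proof of Theorem 5.4(a) allows the mask law to change with time and with the observed history, provided it dominates $M^\circ$.

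These results concern the information in a window. They do not bound network size or show that PPO finds the policy, and they do not separate Transformers from recurrent networks that store the same window. The constants are too large to prescribe a practical context length. Continuous systems must first be discretized, which can make $h$ large.

Two gaps remain in the exponent. One is the factor $\log(1/p)$ in Theorem 5.6. The other arises at fixed availability, where the exponent lies between the orders $h/p_{\rm rec}$ and $h/p_{\rm rec}^2$.

## 7 Conclusion

Under sensor failure, the worst-case context length is doubly logarithmic in the number of states and exponential in the transition entropy. Process noise and outage duration therefore matter far more than the size of the system.

## A Appendix

For a signed measure $f$ on $\Sigma^d$, let $f_m$ be its marginal on the coordinate set $m$. The norm $\|f_m\|$ is nondecreasing in $m$. Let $[x]_m$ be the set of strings that agree with $x$ on $m$.

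### A.1 Proof of Theorem 5.4

For a *word* $u=(a_0,o_1,\dots,a_{n-1},o_n)$, put $T_u=P_{a_0}D_{o_1}\cdots P_{a_{n-1}}D_{o_n}$. Here $D_o$ is the diagonal indicator of the states consistent with $o$.

A *driver* $\sigma$ specifies, after every word, a law for the next action and then a law for the next mask. The mask law must dominate $M^\circ$. Given the word, these choices are independent of the states. Let $\sigma(u)$ be the product of the action and mask probabilities along $u$. Starting from $s$, the probability of producing $u$ and ending at $s'$ is $\sigma(u)T_u(s,s')$. The continuation of a driver after any prefix is again a driver.

Set $\lambda=2q/(1+q)$ and $\theta=p/40$. Then $q<\lambda\le1-p/2$ and $\lambda h/(1-\lambda)=2H_*$. The proof uses five lemmas.

**Lemma A.1 (Shearer).** *If $M$ is independent of $X$ and omits each coordinate with probability at most $q'$, then $H(X\mid M,X_M)\le q'H(X)$.*

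*Proof.* The chain rule gives $H(X_m)\ge\sum_{i\in m}H(X_i\mid X_{<i})$. Average over $m$ and subtract from $H(X)$. ∎

The next lemma converts this average statement into one that holds from every state. Let $\mathcal S_u$ index the nonzero columns of $T_u$.

**Lemma A.2 (Contracting code lengths).** *For words with $\mathcal S_u\ne\emptyset$, there are distributions $\rho_u$ with support $\mathcal S_u$, uniform for the empty word, with the following property. Write $\ell_u=-\log\rho_u$. If a driver runs for $n$ steps from $s\in\mathcal S_u$ and produces $v$, then*
$$\mathbb E\,\ell_{uv}(S_n)\le\lambda^n\ell_u(s)+2H_* .$$

*Proof.* Given $\rho_u$ and an action $a$, let $\nu=\rho_uP_a$. Among distributions $\mu$ on the support of $\nu$, maximize
$$\Phi(\mu)=H_\mu(X\mid M^\circ,X_{M^\circ})+(\lambda-q)H(\mu)-\lambda\sum_x\mu(x)\log\frac1{\nu(x)} .$$
Lemma A.1 and Gibbs' inequality give $\Phi\le0$. The first term is concave, and entropy has infinite inward slope at the boundary. The maximizer $\mu$ therefore has full support.

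The Lagrange condition says that
$$\mathbb E\log\frac{\mu([x]_{M^\circ})}{\mu(x)}+(\lambda-q)\log\frac1{\mu(x)}-\lambda\log\frac1{\nu(x)}$$
does not depend on $x$. Its $\mu$-average is $\Phi(\mu)\le0$. Thus, for every $x$ in the support and every mask $M$ dominating $M^\circ$,
$$\mathbb E\log\frac{\mu([x]_M)}{\mu(x)}\le\lambda\log\frac1{\nu(x)}.$$
Define $\rho_{uao}$ as $\mu$ conditioned on consistency with $o$. Since $\nu\ge\rho_u(s)P_a(s,\cdot)$, we have $\mathbb E\log(1/\nu(S_1))\le\ell_u(s)+h$. The expected code length after one step is therefore at most $\lambda(\ell_u(s)+h)$. Iterate. ∎

**Lemma A.3 (Observability at low entropy).** *Let $\nu,\nu'$ be distributions and $D=\mathbb E\|(\nu-\nu')_{M^\circ}\|$. For every $k>0$,*
$$\|\nu-\nu'\|\le\frac{8qH(\nu)}k+2^{k+2}D^\theta .$$

*Proof.* Suppose a polynomial $F$ satisfies $|F|\le A$ on the unit disc and $|F|\le B\le A$ on $[1-\kappa,1]$, where $0<\kappa<1$. The two-constants theorem (Ransford, 1995) gives
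$$|F(0)|\le A^{1-\kappa/\pi}B^{\kappa/\pi}.\tag{1}$$
Indeed, the harmonic measure of this slit at $0$ is $\frac2\pi\arcsin a\ge\kappa/\pi$, where $a=\kappa/(2-\kappa)$. To compute it, apply $\zeta\mapsto\big((\frac{1-\zeta}{1+\zeta})^2-a^2\big)^{1/2}$. This maps the slit disc to the right half-plane, the slit to $[-ia,ia]$, and $0$ to $\sqrt{1-a^2}$.

*Splitting the mask.* Let $M''$ be a two-layer mask whose statuses equal $1$ with probabilities $\kappa_s=p_s/2$ and $\kappa_g=p_g/2$. Let $M'$ be an independent two-layer mask whose statuses equal $0$ with probabilities $(1-p_s)/(1-\kappa_s)$ and $(1-p_g)/(1-\kappa_g)$. Taking the OR of the statuses shows that $M^\circ$ dominates $M'\cup M''$. The mask $M'$ omits each sensor with probability at most $2(1-p_s)+2(1-p_g)\le4q$.

*Recovering one atom.* Fix a signed measure $g$ and a string $x$. Put $D''(g)=\mathbb E\|g_{M''}\|$. Let $d_j(x')$ count the coordinates in group $j$ where $x'$ differs from $x$, and define
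$$F(\zeta_g,\zeta_s)=\sum_{x'}g(x')\prod_j\big(\zeta_g+(1-\zeta_g)\zeta_s^{d_j(x')}\big).$$
For arguments in $[0,1]$, this equals $\mathbb E\,g([x]_M)$, where $M$ has group and sensor failure probabilities $\zeta_g$ and $\zeta_s$. Hence $|F|\le D''(g)$ on $[1-\kappa_g,1]\times[1-\kappa_s,1]$.

We also have $|F|\le\|g\|$ in two cases: when $\zeta_g\in[0,1]$ and $|\zeta_s|\le1$, and when $|\zeta_g|\le1$ and $\zeta_s=0$. Apply (1) first in $\zeta_s$ and then in $\zeta_g$. Since $\kappa_s\kappa_g/\pi^2\ge\theta$,
$$|g(x)|=|F(0,0)|\le\|g\|^{1-\theta}D''(g)^\theta.\tag{2}$$

*Summing over atoms.* Put $f=\nu-\nu'$, so that $\|f\|=2\sum_xf_+(x)$ and $f_+\le\nu$. The mask $M'$ partitions the strings into cells $[x]_{M'}$. Call $x$ light if $\nu(x)\le2^{-k}\nu([x]_{M'})$. By Lemma A.1 and Markov's inequality, the expected $\nu$-mass of the light strings is at most $4qH(\nu)/k$.

Each cell $Q$ contains at most $2^k$ other strings. By (2) and Hölder's inequality, these contribute at most
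$$2^k\sum_Q\|f1_Q\|^{1-\theta}D''(f1_Q)^\theta\le2^{k+1}\big(\mathbb E_{M''}\|f_{M'\cup M''}\|\big)^\theta$$
to $\sum f_+$. By Jensen's inequality, the average over $M'$ is at most $2^{k+1}D^\theta$. ∎

**Lemma A.4 (Forgetting to constant accuracy).** *Run a driver for $n$ steps from $s$. Let $b_n$ and $b'_n$ be the Bayes filters started from the point mass at $s$ and from a prior $\rho$. If $\ell=-\log\rho(s)$ is finite, then for every $k>0$,*
$$\mathbb E\|b_n-b_n'\|\le\frac{16H_*}k+2^{k+3}\Big(\frac{2\ell}n\Big)^{\theta/2}.$$

*Proof.* Let $\nu_t$ and $\nu'_t$ be the two filters just before observation $t$. We have $H(\nu_1)\le h$, and Lemma A.1 gives $\mathbb EH(\nu_{t+1})\le q\,\mathbb EH(\nu_t)+h$. Thus $\mathbb EH(\nu_t)\le h/p$.

Along the realized word $u$,
$$\prod_{t=1}^n\frac{\nu_t([S_t]_{M_t})}{\nu'_t([S_t]_{M_t})}=\frac{\|T_u(s,\cdot)\|}{\|\rho T_u\|}\le\frac1{\rho(s)} .$$
Taking expected logarithms gives $\sum_t\mathbb E\,\mathrm{KL}((\nu_t)_{M_t}\Vert(\nu'_t)_{M_t})\le\ell$, with KL in nats. Put $D_t=\mathbb E_{M^\circ}\|(\nu_t-\nu'_t)_{M^\circ}\|$. Domination and Pinsker's inequality give $\sum_t\mathbb ED_t^2\le2\ell$. Choose $t\le n$ with $\mathbb ED_t^2\le2\ell/n$. By Lemma A.3 and Jensen's inequality, $\mathbb E\|\nu_t-\nu'_t\|$ is at most half the claimed bound.

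It remains to pass from $t$ to $n$. For nonnegative vectors $x$ and $y\ne0$,
$$\big\|x-\|x\|\,y/\|y\|\big\|\le2\|x-y\|.$$
Given the past and $a_{t-1}$, the rest of the word and the final state arise from $S_t$ through a Markov kernel. For each continuation, apply this inequality to the images of $\nu_t$ and $\nu'_t$, and sum. Markov kernels contract $\ell_1$, so $\mathbb E\|b_n-b'_n\|\le2\,\mathbb E\|\nu_t-\nu'_t\|$. ∎

**Lemma A.5 (Amplification).** *Let $F_0,\dots,F_K$ be nonnegative matrices. For $i\ge1$, write $F_i=B_i+R_i$ with $B_i$ nonnegative and of rank at most one. Put $A_i=B_i+36|R_i|$, with absolute values taken entrywise. Let $x_s$ be row $s$ of $F_0F_1\cdots F_K$, and let $\alpha_s$ be the sum of row $s$ of $F_0A_1\cdots A_K$. There is a distribution $\beta$ such that, for all $s$,*
$$\big\|x_s-\|x_s\|\beta\big\|\le2\cdot6^{-K}\alpha_s .$$

*Proof.* If $\Omega$ is antisymmetric, then $B_i^\top\Omega B_i=0$. Expanding the other three terms gives the entrywise bound
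$$|F_i^\top\Omega F_i|\le\tfrac1{36}A_i^\top|\Omega|A_i.$$
The matrix $F_i^\top\Omega F_i$ is again antisymmetric. Start with $\Omega=y^\top y'-y'^\top y$, where $y,y'$ are rows $s,s'$ of $F_0$. Iterating and summing the entries gives
$$\big\|\,\|x_{s'}\|x_s-\|x_s\|x_{s'}\big\|\le2\cdot36^{-K}\alpha_s\alpha_{s'}.$$
Zero rows need no argument. Among the nonzero rows, choose $s'$ minimizing $\alpha_{s'}/\|x_{s'}\|$, and set $\beta=x_{s'}/\|x_{s'}\|$. The error in row $s$ is then at most $2\cdot36^{-K}\alpha_s^2/\|x_s\|$. It is also at most $2\|x_s\|$. Take the geometric mean of the two bounds. ∎

**Proof of Theorem 5.4.**

*Step 1: one block is nearly of rank one.* Set $k=3000(1+H_*)$ and $V_u=1+\ell_u/k$. Let $n$ be the least positive integer with
$$2^{k+4}(2k/n)^{\theta/2}+2\lambda^n\le1/72.$$
Then $n=\exp(O((1+H_*)/p))$.

For a prefix $u$ and a word $v$ of length $n$, regard $T_v$ as a matrix from $\mathcal S_u$ to $\mathcal S_{uv}$. Words with empty $\mathcal S_{uv}$ contribute zero below. Normalize $\rho_uT_v$, set to zero its entries where $V_{uv}>2$, and call the result $\psi$. Define
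$$B_{u,v}(s,\cdot)=\|T_v(s,\cdot)\|\psi,\qquad R_{u,v}=T_v-B_{u,v}.$$

Use the notation of Lemma A.4 with $\rho=\rho_u$. Row $s$ of $R_{u,v}$ is $\|T_v(s,\cdot)\|(b_n-\psi)$. Since $V\le2(V-1)$ when $V>2$,
$$\sum_{s'}|b_n(s')-\psi(s')|V_{uv}(s')\le2\|b_n-b'_n\|+\frac2k\sum_{s'}b_n(s')\ell_{uv}(s').$$
Lemmas A.2 and A.4 now give, for every driver and every $s\in\mathcal S_u$,
$$\sum_v\sigma(v)(|R_{u,v}|V_{uv})(s)\le\Big[\frac{36H_*}k+2^{k+4}\Big(\frac{2k}n\Big)^{\theta/2}+2\lambda^n\Big]V_u(s)\le\frac{V_u(s)}{36}.$$
The same sum with $B_{u,v}$ is at most $2$. Hence $A_{u,v}=B_{u,v}+36|R_{u,v}|$ satisfies
$$\sum_v\sigma(v)(A_{u,v}V_{uv})(s)\le3V_u(s).\tag{3}$$

*Step 2: combine the blocks.* Let a word $U$ consist of a prefix $u_0$ of length $t_0=\lceil\frac2p\ln\log N\rceil$, followed by $K$ blocks. Since $\lambda^{t_0}\log N\le1$, Lemma A.2 gives $\mathbb EV_{u_0}(S_{t_0})\le2$ from every initial state.

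Apply Lemma A.5 with $F_0=T_{u_0}$ and the decompositions of Step 1. This defines $\beta(U)$, which does not depend on the driver. Use $V\ge1$ and apply (3) from the last block backwards. We obtain $\sum_U\sigma(U)\alpha_s(U)\le2\cdot3^K$. Therefore, for every $s$ and every driver,
$$\sum_U\sigma(U)\big\|T_U(s,\cdot)-\|T_U(s,\cdot)\|\beta(U)\big\|\le4\cdot2^{-K}.\tag{4}$$

*Step 3: track the belief.* Let $L=t_0+Kn$. Conditional on the history at time $t-L$, the policy and the failure process form a driver. The belief $b_t$ is the normalization of $b_{t-L}T_{U_t}$. Average (4) over $s\sim b_{t-L}$ and use the triangle inequality. This gives $\mathbb E\|b_t-\beta(U_t)\|\le4\cdot2^{-K}$. Taking $K=\lceil\log(4/\varepsilon)\rceil$ proves (a), since a longer window can be truncated.

*Step 4: track the statuses.* Let $W_t$ collect all sensor and group statuses. By exogeneity, the posterior $\xi_t$ of $(S_t,W_t)$ is the product of $b_t$ and one posterior for each group. A mask that contains a sensor of group $j$ reveals every status in that group. From then on, the group's posterior does not depend on earlier masks.

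Every group has such a time within the window, except with probability at most $Gq^L$. Apply (a) with accuracy $\varepsilon(1-\gamma)/2$. For $L$ as in (b), with $C$ large enough, we obtain a map $\hat\xi$ such that
$$\mathbb E^\pi\|\xi_t-\hat\xi(U_t)\|\le\tfrac12\varepsilon(1-\gamma)+2Gq^L\le\varepsilon(1-\gamma)$$
for all $\pi$ and $t$. For $t<L$ we use the exact posterior.

*Step 5: pass to control.* Define an MDP on windows as follows. At window $u$ and action $a$, draw $(S,W)\sim\hat\xi(u)$, collect $(1-\gamma)r(S,a)$, simulate the next observation and update the window. Let $\hat V$ and $\hat Q$ be its optimal value functions, which take values in $[0,1]$.

In the true process, consider the conditional mean of $(1-\gamma)r(S_t,a_t)+\gamma\hat V(U_{t+1})$ given the history and $a_t$. It differs from $\hat Q(U_t,a_t)$ by at most $\frac12\|\xi_t-\hat\xi(U_t)\|$. Telescoping gives, for every policy,
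$$\Big|J(\pi)-\mathbb E\hat V(U_0)-\sum_t\gamma^t\,\mathbb E^\pi\big[\hat Q(U_t,a_t)-\hat V(U_t)\big]\Big|\le\frac\varepsilon2 .$$
The sum is always nonpositive. It vanishes for the context-$L$ policy that is greedy for $\hat Q$. This proves (b). ∎

### A.2 Proof of Theorem 5.5

Fix graphs $E_1,\dots,E_L$ on $\{1,\dots,d\}$, each with at most $h$ edges. A *hidden path* is a sequence $i_1,\dots,i_L$ with $z_{i_t}(t)=0$ for all $t$, such that $i_{t-1}$ and $i_t$ lie in the same component of $E_t$ for $t\ge2$. Let $\mathcal E$ be the event that a hidden path exists.

**Lemma A.6 (Refreshing a parity).** *There is an MDP with $N=(L+1)2^d+2$ and transition entropy at most $\max_t|E_t|$ for which $\Delta(L)\ge\frac{\pi_x}4\mathbb P(\mathcal E)$.*

*Proof.* The states are the pairs $(t,x)\in\{0,\dots,L\}\times\{0,1\}^d$ and two absorbing states, *win* and *lose*. The reward is $1$ in *win* and $0$ elsewhere. Initially $t=0$ and $x$ is uniform. Let $Z$ be the parity of $x$.

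Sensor $i$ reports $(t,x_i)$. An extra sensor reports $Z$ at time $0$ and a constant afterwards. In an absorbing state, every sensor reports its name.

The actions are *wait*, $0$ and $1$. At time $t<L$, *wait* advances the clock and tosses a fair coin for each edge of $E_{t+1}$. Heads flips both endpoints, so $Z$ is preserved. Any other action loses. At time $L$, action $Z$ wins and the others lose.

A context-$L$ policy may thus be assumed to wait until time $L$. Its answer then depends only on $O_1,\dots,O_L$. Fix statuses that admit a hidden path. Flip the initial bit $i_1$ and, for each $t\ge2$, flip the coins along a path from $i_{t-1}$ to $i_t$ in $E_t$. This bijection changes the string at time $t$ only in coordinate $i_t$. It preserves $O_1,\dots,O_L$ and flips $Z$. The answer is therefore wrong with conditional probability at least $1/2$.

A general policy can answer $Z$ when the extra sensor worked at time $0$, and copy the window policy otherwise. That sensor works with probability $\pi_x$, independently of $\mathcal E$. The gain is at least $\frac12\gamma^{L+1}\pi_x\mathbb P(\mathcal E)$, and $\gamma^{L+1}\ge1/2$. ∎

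**Proof of Theorem 5.5.**

*Part (a).* Take empty graphs and $d=\lceil\eta^{-1}(1-p_{\rm rec})^{1-L}\rceil$. Each status $z_i$ is zero throughout $1,\dots,L$ with probability at least $1/d$. Thus $\mathbb P(\mathcal E)\ge1/2$, and $\log\log N=O(L)$.

*Part (b).* Take $d=h+1$ and let every $E_t$ be a spanning path. Then $\mathcal E$ occurs if some status is zero at each step. Given the past, all $d$ statuses equal $1$ with probability at most $\bar p^{\,d}$. Hence $\mathbb P(\mathcal E)\ge(1-\bar p^{\,h+1})^L$.

*Part (c).* Put $n=\lfloor1/(4p_{\rm rec})\rfloor\ge1/(8p_{\rm rec})$ and $d=\lfloor\eta^2hn/72\rfloor$. The hypothesis on $L$ implies $L\le\frac12e^{\eta d/16}$. In particular $d\ge1$.

There is a graph with at most $hn$ edges in which any two disjoint vertex sets of size at least $\eta d/8$ are adjacent. To see this, draw $hn$ uniform ordered pairs of vertices. A given pair of such sets is missed with probability at most $e^{-hn\eta^2/64}<3^{-d}$, and there are at most $3^d$ pairs.

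Divide time into phases of $n$ steps. Schedule every edge once per phase, using at most $h$ edges per step. Let $D_j$ be the set of sensors whose status is zero throughout phase $j$. The size of $D_j\cap D_{j+1}$ is binomial with mean at least $\eta d(1-p_{\rm rec})^{2n}\ge\eta d/2$. By Chernoff's bound and a union bound, with probability at least $1-Le^{-\eta d/16}\ge1/2$,
$$|D_j\cap D_{j+1}|\ge\eta d/4\qquad\text{for all }j\le L.$$

On this event, we claim that all but fewer than $\eta d/8$ members of $D_j$ are endpoints of hidden paths at the end of phase $j$. This is clear for $j=1$. If it holds for $j$, more than $\eta d/8$ of these endpoints lie in $D_{j+1}$. They remain endpoints throughout phase $j+1$. Each of their neighbors in $D_{j+1}$ becomes an endpoint when the connecting edge is scheduled, and stays one for the rest of the phase. By the graph property, fewer than $\eta d/8$ members of $D_{j+1}$ are left out. This proves the claim, so $\mathbb P(\mathcal E)\ge1/2$. ∎

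### A.3 Proof of Theorem 5.6

Here the environment rewards the agent for reporting its observation. It uses the report to restore an encoding of a secret bit. Throughout, $o(1)$ denotes a quantity that tends to zero uniformly as $p_0\to0$.

**Lemma A.7 (An encoding that is cheap to restore).** *There are absolute constants $c_0,p_0>0$ with the following property. Let $p\le p_0$, $h\ge p^{-2}$ and $d=\lfloor c_0h/(p^3\log(1/p))\rfloor$. There are distributions $\mu_0,\mu_1$ on $\{0,1\}^d$ with disjoint supports such that, for every mask with $|m|\le2pd$:*

1. *$\|(\mu_0-\mu_1)_m\|=O(e^{-pd/8})$.*
2. *For $Z\in\{0,1\}$ and every observation $o$ on $m$ that is possible under $\mu_Z$, some Markov kernel maps $\mu_Z(\cdot\mid o)$ to $\mu_Z$ and has all row entropies at most $h-2$.*

*Proof.* We choose a large constant $C_0$, then a small $c_0$, then a small $p_0$. Put $\tau=C_0p^2$ and $\omega=\tau d$. The hypothesis $h\ge p^{-2}$ ensures $\log d=o(p^2\omega)$. The *weight* of a string is its number of ones. Define
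$$g_0(w)=(-1)^w\,\mathbb P(\mathrm{Bin}(d,\tau)=w),\qquad I=\big[\lceil4\omega\rceil,\lfloor d/2\rfloor\big],\qquad D=\lfloor2pd\rfloor.$$

*Step 1: cancel the low moments.* Let $F$ be a real polynomial of degree at most $D$ with $|F|\le1$ on the integers of $I$. We use two classical bounds, both with absolute constants. Since $D\le|I|$, the theorem of Coppersmith and Rivlin (1992) gives
$$\sup_I|F|\le\exp(O(1+D^2/|I|)).$$
Bernstein's lemma (Ransford, 1995) gives, for complex $\zeta$,
$$|F(\zeta)|\le\sup_I|F|\cdot\exp\Big(O\big(D\sqrt{\operatorname{dist}(\zeta,I)/|I|}\big)\Big).$$
Within distance $15\omega$ of $I$, the total exponent is $O(1+\omega/\sqrt{C_0})$. So $|F|\le e^{\omega/2}$ there.

The $j$th forward difference of $F$ at $0$ equals $F^{(j)}$ at some point of $[0,j]$. For $j\le D$, Cauchy's estimate bounds it by $j!\,e^{\omega/2}(10\omega)^{-j}$. Also,
$$\Big|\sum_wg_0(w)\binom wj\Big|=\binom dj\tau^j(1-2\tau)^{d-j}\le\frac{(2\omega)^j}{j!}e^{-2\omega}.$$
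Newton's expansion of $F$ now gives $|\sum_w g_0(w)F(w)|\le e^{-\omega}$. By Hahn–Banach, there is $g_1$ supported on the integers of $I$, with $\|g_1\|\le e^{-\omega}$, such that $g_0+g_1$ annihilates all polynomials of degree at most $D$.

*Step 2: define the encoding.* For $\vartheta$ uniform on $[p,1/4]$, let
$$g_2(w)=(-1)^wd^{-2}\,\mathbb P(\mathrm{Bin}(d,\vartheta)=w),\qquad f=g_01_{w\le d/2}+g_1+g_21_I.$$
Spread $f(w)$ uniformly over the strings of weight $w$. Let $\mu_0$ and $\mu_1$ be the normalized positive and negative parts.

The probability of a given pattern on $m$ is a polynomial in the weight of degree $|m|$. Hence $g_0+g_1$ has zero marginal on $m$. The measure $g_2$ is a mixture of signed product measures, so its marginal has norm at most $(1-2p)^{d-|m|}$. By Chernoff's bound, the truncations remove mass $O(e^{-pd/8})$. Thus $\|f_m\|=O(e^{-pd/8})$. Both parts of $f$ have mass $\frac12+o(1)$, and the case $m=\emptyset$ shows that these masses differ by $O(e^{-pd/8})$. Property 1 follows.

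We also need a lower bound on the middle weights. Let $w\in[pd,d/4]$. As a function of $\vartheta$, the binomial probability of $w$ is $d$-Lipschitz and is at least $1/(2d)$ at $\vartheta=w/d$. Hence $|g_2(w)|\ge d^{-5}/4$. Since $g_0$ and $g_2$ have the same sign and $|g_1|\le d^{-6}$,
$$\mu_Z(\text{weight}=w)\ge d^{-6}\qquad\text{if }w\in[pd,d/4]\text{ and }w\equiv Z\pmod2.\tag{5}$$

*Step 3: every posterior retains enough hidden ones.* Suppose $o$ shows $k$ ones, and put $d'=d-|m|$. Under $\mu_Z(\cdot\mid o)$, the hidden string is uniform given its weight $Y$. Let $B\sim\mathrm{Bin}(d',\tau)$. We claim that
$$\mathbb P(Y\le j)\le3\,\mathbb P(B\le j)\qquad(0\le j\le\omega).\tag{6}$$

First suppose $k<2\omega$. On $\{Y\le2\omega\}$ the total weight is below $4\omega$, where $f=g_0$. Given this event, $Y$ is distributed as $B$ conditioned on $B\le2\omega$ and on one parity. That condition has probability at least $1/3$, which gives (6).

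Now suppose $k\ge2\omega$. A uniform string of weight $w\le k+\omega$ shows $k$ ones with probability at most $\binom wk(2p)^k\le(8p)^k$. On the other hand, choose $w\equiv Z$ in $[\frac{dk}{5|m|},\frac{dk}{4|m|}]$, an interval contained in $[pd,d/4]$. At this weight, the probability of showing $k$ ones is at least
$$\binom{|m|}k\Big(\frac{w-k}d\Big)^k\Big(1-\frac w{d'}\Big)^{|m|}\ge(8e)^{-k}.$$
By (5), symmetry and Bayes' rule,
$$\mathbb P(Y\le\omega)\le d^6(64ep)^k\le e^{-2\omega}\le\mathbb P(B=0).$$
This proves (6).

*Step 4: couple the weights.* Let $W$ be the weight under $\mu_Z$, conditioned to be at most $(1+p)\omega$. By Chernoff's bound and $\|g_1\|+\|g_2\|\le2d^{-2}$, the excluded mass $\delta$ is at most $1/d$. The law of $W$ is that of $B'\sim\mathrm{Bin}(d,\tau)$ conditioned on this bound and on parity $Z$.

We show that $\mathbb P(W\le j+10p\omega)\ge\mathbb P(Y\le j)$ for all $j$. The left side is $1$ unless $j<(1-9p)\omega$, so assume this inequality. Markov's inequality gives
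$$\mathbb P(B'\le j+4p\omega)\ge\tfrac12\mathbb P(B\le j).$$
Below $(1-p)\omega$, successive probabilities of $B'$ increase by a factor of at least $1+p$. Shift each integer up to $j+4p\omega$ by $\lceil3p\omega\rceil$ or by one more, so that it has parity $Z$. This map is at most two-to-one, and it multiplies probabilities by at least $(1+p)^{3p\omega}\ge12$. Therefore
$$\mathbb P(W\le j+10p\omega)\ge3\,\mathbb P(B\le j)\ge\mathbb P(Y\le j).$$
Consequently there is a coupling with $W\le Y+10p\omega$.

*Step 5: build the kernel.* With probability $\delta$, sample from $\mu_Z$ conditioned on weight above $(1+p)\omega$. Otherwise draw $W$ given $Y$ from the coupling. Partition $[0,1)$ into equal intervals in two ways: once indexed by the $\binom{d'}Y$ source strings, and once by the $\binom dW$ target strings. Draw a uniform point in the current string's interval and output the corresponding target. The output has law $\mu_Z$.

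Given $W$, each source has at most $2+\binom dW/\binom{d'}Y$ targets. Put $w=\min\{W,Y\}\le2\omega$. Since $Y\le d/2\le d'-w$,
$$\frac{\binom dW}{\binom{d'}Y}\le\binom d{W-w}\frac{\binom dw}{\binom{d'}w}\le\binom d{\lfloor10p\omega\rfloor}(1+4p)^{2\omega}.$$
Every row therefore has entropy at most
$$1+\delta d+\log(d+1)+O(p\omega\log(1/p))=O(C_0c_0h).$$
This is at most $h-2$ for small $c_0$. ∎

**Proof of Theorem 5.6.**

*Step 1: the MDP.* Take $d,\mu_0,\mu_1$ from Lemma A.7. Set
$$L=\lfloor e^{pd/10}\rfloor,\qquad\gamma=1-\frac1{2L+2},\qquad\chi=\frac{4^{-d}}{d+1}.$$
The states are the pairs $(t,x)\in\{0,\dots,L+1\}\times\{0,1\}^d$ and one terminal state with reward zero. The *label* of $x$ is $1$ on the support of $\mu_1$ and $0$ elsewhere. Initially $x\sim\mu_Z$ for a fair bit $Z$.

- At time $0$, every sensor reports the whole state. Every action earns zero and leaves $x$ unchanged. At later times, sensor $i$ reports $(t,x_i)$.
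- At times $1,\dots,L$, the agent may report values for a set $m'$ of coordinates. It earns $(1+\chi|m'|)/2$ if they are all correct. Wrong reports and other actions earn zero. The string moves by the kernel of Lemma A.7 for its label and the report, and stays fixed if no such kernel applies to it.
- At time $L+1$, the agent earns $\chi/2$ for guessing the current label. The process then terminates.

In addition, each transition before termination replaces $x$ by a uniform string with probability $2^{-d}$. The transition entropy is at most $h$.

*Step 2: deviations are costly.* Because of these replacements, at times $t\ge1$ every string consistent with $O_t$ has posterior probability at least $4^{-d}$, under any policy. Reporting exactly the observed bits earns $(1+\chi|M_t|)/2$, whose law does not depend on the policy. A report that includes an unobserved coordinate earns at most
$$(1-4^{-d})(1+\chi d)/2\le(1-\chi)/2$$
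in conditional expectation. A proper subset of the observed bits earns at least $\chi/2$ less than the exact report. Thus every deviation from exact reporting costs at least $\chi/2$.

*Step 3: exact reporting hides the label.* Suppose the agent always reports exactly. With probability $1-o(1)$, no replacement occurs and all masks have size at most $2pd$. Condition on this event and on the masks. By property 2, the observations $O_1,\dots,O_{L+1}$ are independent masked samples of $\mu_Z$, given $Z$. By property 1, their laws for the two values of $Z$ are within $O(Le^{-pd/8})=o(1)$. The final window is a function of these observations. Any guess based on it is therefore correct with probability at most $\frac12+o(1)$.

*Step 4: compare returns.* A general policy can report exactly and remember $Z$ from time $0$. It guesses correctly with probability $1-o(1)$.

Suppose a context-$L$ policy deviates at some time in $1,\dots,L$ with probability $\varphi$. It loses at least $(1-\gamma)\gamma^{L+1}\varphi\chi/2$ in reporting rewards. Its guess is correct with probability at most $\varphi+\frac12+o(1)$. Hence
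$$\Delta(L)\ge(1-\gamma)\gamma^{L+1}\frac\chi2\Big(\frac12-o(1)\Big)>\varepsilon:=\frac{(1-\gamma)\chi}{10}.$$
Both $\log N$ and $\log\frac1{\varepsilon(1-\gamma)}$ are $O(d)=O(h/p^3)$, while $\ln L=\Theta\big(h/(p^2\log(1/p))\big)$. Since $\Delta$ is nonincreasing, the bound also holds for all shorter contexts. ∎
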